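# THE MINIMAX DISTRIBUTION OF THE SUPREMUM NORM ERROR FOR ANALYTIC REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A function on $[0,1]$, analytic and bounded in an ellipse, is estimated from $n$ observations with independent standard normal errors. The points of observation may be chosen sequentially. The minimax distribution of the supremum norm error is determined up to a negative power of $\log n$. This gives the complete expansion of the minimax risk in powers of $(\log\log n)^{-1/2}$. An interpolant through expanded Chebyshev points attains the bound. Another polynomial estimate attains every term of the expansion without knowledge of the class. In several variables, the leading term is found for nonpluripolar compact real sets in strictly hyperconvex domains invariant under conjugation.

*AMS subject classifications.* Primary 62G08, 62C20; secondary 62K05, 60G70.

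*Key words and phrases.* Nonparametric regression, supremum norm, analytic function, sequential design, adaptive estimate, Gumbel distribution.

## 1. Introduction

This paper concerns the smallest error, in the supremum norm $\|\ \|$, with which an analytic regression function can be estimated when the experimenter selects the points of observation. The errors of the $n$ observations are independent standard normal throughout. The class $A(R,M)$ consists of the real functions on $[0,1]$ that extend analytically, with modulus at most $M$, to the interior of the ellipse with foci $0$ and $1$ and sum of axes $R>1$.

Fabian (1988), Theorem 3.6, bounds the error of an interpolant through expanded Chebyshev points, asymptotically in probability, by

$$\frac{2}{\pi\sqrt{\log R}}(\log\log n)^{3/2}\sqrt{\frac{\log n}{n}}.\tag{1.1}$$

The optimality asserted there is that of the order of the interpolant for this particular bound. His Theorem 4.4 selects the order from the data when the rate of best approximation belongs to a known finite set.

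The closest later result is due to Golubev, Levit and Tsybakov (1996). They found the exact leading term of the minimax supremum norm error for functions analytic in a strip and equidistant observations. Guerre and Tsybakov (1998) treated the $L_p$ norms, and Artiles and Levit (2003) treated adaptive estimation at a point of an interval. Matsuda and Nakatsukasa (2024) gave supremum norm bounds for truncated Chebyshev interpolants. For Hölder classes the leading term is due to Korostelev (1993) and Donoho (1994). We know of no published result on the minimax supremum norm error for analytic classes that goes beyond the leading term.

To describe our results, set

$$\kappa=\frac{\log n}{2\log R},\qquad H_\kappa(u)=\exp\Big(-\frac{\kappa}{\sqrt3}e^{-u^2/2}\Big)\quad(u\ge0).\tag{1.2}$$

For fixed $R$ and $M$ we show that, uniformly in $u\geq 0$,

$$\inf\ \sup_{f\in A(R,M)}P_f\Big\{\|Y-f\|>u\sqrt{\kappa/n}\Big\}=1-H_\kappa(u)+O(\kappa^{-c}).\tag{1.3}$$

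Here $c>0$ is absolute, and the infimum is over all sequential designs and all estimates $Y$. With $b=(2\log(\kappa/\sqrt3))^{1/2}$ and $\gamma$ Euler's constant, the minimax expected error has the expansion, to every order,

$$\sqrt{\frac\kappa n}\Big(b+\frac\gamma b-\frac{\gamma^2+\pi^2/6}{2b^3}+\cdots\Big).\tag{1.4}$$

The leading term has the form one expects from Golubev, Levit and Tsybakov, and is smaller than (1.1) by the factor $(2/\pi)\log\log n$. The bound (1.3) is attained by Fabian's own estimate. Thus no design and no estimate improves on it in any term of (1.4).

Gumbel limits for Gaussian trigonometric polynomials go back to Turkman and Walker (1984). Approximations of the type (1.2) with a power rate appear in Piterbarg (1996) and Konakov and Panov (2016). Those results describe a given process. The difficulty here is to compare all designs to the same accuracy. We use the argument of Kiefer (1959), by concavity and invariance, after replacing the interval by a circle. The concavity comes from a theorem of Cordero-Erausquin, Fradelizi and Maurey (2004).

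The paper is organized as follows.

Section 2 collects the tools and proves two estimates for Gaussian maxima.

Section 3 proves (1.3) and (1.4) in Theorem 3.4.

Section 4 constructs an estimate that attains (1.3) for all $R$ in a given compact subset of $(1,\infty)$ and bounded $M$, with $c$ depending on this range. A single estimate attains every term of (1.4) for all $R$ and $M$. On Sobolev classes, in contrast, adaptation already changes the leading term [Tsybakov (1998)].

Section 5 finds the leading term in several variables, for a nonpluripolar compact real set in a strictly hyperconvex domain invariant under conjugation.

The exponent $c$ that we obtain is small, and the results are not intended as numerical bounds. Functions with a bounded $r$th derivative are not considered.

## 2. Some approximation theory and Gaussian results

**2.1. Notation.** Through $x=(1+\cos t)/2$, we regard functions on $[0,1]$ as even $2\pi$-periodic functions of $t$. The space $\mathscr P_k$ of polynomials of degree less than $k$ is then spanned by $\varphi_0=1$ and $\varphi_j=\sqrt2\cos jt$, $1\le j<k$. With $\zeta_i$ independent standard normal, set

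$$S_{jl}=\sum_{j\le i<l}\zeta_i\varphi_i,\qquad S_l=S_{0l}.$$

Positive constants $C,c$ may change from line to line, and $k$ is always large. We write $\eta_k$ for any quantity bounded in modulus by $Ck^{-c}$, uniformly in the level $u$, the function and the procedure. The product of $\eta_k$ and a power of $\log k$ is again an $\eta_k$.

Set $\lambda_k(u)=(k/\sqrt3)e^{-u^2/2}$, so that $H_k=e^{-\lambda_k}$, and set $H_k(u)=H_k(0)$ for $u<0$. Call $u>0$ *central* if $1/k\le\lambda_k(u)\le\log k$. Then

$$(1-o(1))\sqrt{2\log k}\le u\le2\sqrt{\log k}.$$

At the ends of this range $H_k$ equals $1/k$ and $e^{-1/k}$. By monotonicity, an upper or lower bound $H_k+\eta_k$ for a distribution function needs to be proved only for central $u$. In the same way we obtain

$$H_l\big((1+\eta_k)u+\eta_k\big)=H_k(u)+\eta_k\qquad\text{if }l=k(1+\eta_k).\tag{2.1.1}$$

**2.2. Polynomials.** We use the following classical facts [see Timan (1963)].

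- A trigonometric polynomial $g$ of degree at most $k$ satisfies Bernstein's inequality $\|g'\|\le k\|g\|$.
- An $f$ in $A(R,M)$ equals $\sum a_j\varphi_j$ with $|a_j|\le\sqrt2MR^{-j}$.
- An $f$ in $\mathscr P_k$ is bounded by $R^k\|f\|$ on the ellipse.

At the Chebyshev points $t_i=(2i-1)\pi/(2k)$, $1\le i\le k$, we have

$$k^{-1}\sum_i\varphi_j(t_i)\varphi_l(t_i)=\delta_{jl}\qquad(j,l<k).\tag{2.2.1}$$

The expanded Chebyshev points are $(1+\cos t_i/\cos t_1)/2$. Their Lebesgue constant is $O(\log k)$ [Brutman (1978)]. Hence the interpolant $f_k$ through them satisfies

$$\|f-f_k\|\le C(R,M)R^{-k}\log k\qquad(f\in A(R,M)).\tag{2.2.2}$$

**2.3. Gaussian inequalities.** Let $\xi$ be a centered Gaussian vector and $\zeta$ a standard one. Let $B,B'$ be closed convex sets, symmetric about $0$.

(a) [Anderson (1955).] $P\{\xi+x\in B\}\le P\{\xi\in B\}$ for every $x$. Consequently $P\{\xi\in B\}$ does not increase when the covariance matrix increases.

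(b) [Cordero-Erausquin, Fradelizi and Maurey (2004).] For a diagonal matrix $D$ with positive diagonal, $s\mapsto P\{\zeta\in D^sB\}$ is log-concave.

(c) [Royen (2014).] $P\{\xi\in B\cap B'\}\ge P\{\xi\in B\}P\{\xi\in B'\}$.

(d) (Concentration.) If $F$ is $\sigma$-Lipschitz, then $F(\zeta)-EF(\zeta)$ is subgaussian with parameter $\sigma$. In particular, each of its tails beyond $\sigma y$ has probability at most $e^{-y^2/2}$.

(e) (Sudakov–Fernique.) If Gaussian vectors $X,X'$ have equal means and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(X'_s-X'_t)$ for all $s,t$, then $E\max X\le E\max X'$.

(f) (Rice's formula.) Let $g(t)=\langle\zeta,e(t)\rangle$, with $e$ a smooth nonvanishing curve, and let $p_t$ be the density of $g(t)$. For measurable $h\ge0$,

$$E\sum_{t\in I:\ g(t)=u,\ g'(t)>0}h(t,\zeta)=\int_IE[g'(t)^+h(t,\zeta)\mid g(t)=u]\,p_t(u)\,dt.$$

For (d) and (e) see Adler and Taylor (2007). In our finite-dimensional setting, (f) is the area formula for the projection $(t,\zeta)\mapsto\zeta$ on the manifold $\{g(t)=u\}$. By Sard's theorem, tangencies to the level $u$ have probability $0$.

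**2.4 LEMMA.** *Let $g$ be a centered Gaussian trigonometric polynomial, and let $T$ be covered by $N$ intervals of length $1/k$. Suppose that on these intervals $g$ and $g'/k$ have standard deviations at most $\sigma_0$. Suppose that on $T$ the standard deviation of $g$ is at most $\sigma$. Then*

$$P\{\sup_T|g|>2\sigma_0+\sigma y\}\le Ne^{-y^2/2}\qquad(y\ge0).$$

*The condition on $g'$ holds if $g$ has degree at most $k$ and standard deviation at most $\sigma_0$ everywhere.*

PROOF. On one interval $I$ with endpoint $t_0$, we have $E\sup_I|g|\le E|g(t_0)|+\int_IE|g'|\le2\sigma_0$. Apply 2.3(d) to $\sup_{T\cap I}|g|$ and add the probabilities. For the last assertion, apply Bernstein's inequality to $t\mapsto E[g(t)\xi]$, with $\xi$ of variance $1$. □

**2.5 LEMMA.** *Fix $\delta>0$ and $\alpha\in[1/2,1]$, and set $\rho=\sqrt{2\log k}$. If $0\le j\le l\le k$ and $T\subset[0,\pi]$ is covered by $O(k^\alpha)$ intervals of length $1/k$, then*

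$$P\big\{\sup_T|S_{jl}|>(\sqrt{\alpha(l-j)}+\delta\sqrt k)\rho\big\}=\eta_k,\tag{2.5.1}$$

*with constants depending on $\delta$. Also, uniformly in $j$ and $l$,*

$$E\|S_{jl}\|\le(\sqrt{l-j}+o(\sqrt k))\rho,\tag{2.5.2}$$

$$P\{\|S_{jl}\|>\sqrt{2(l-j)}(2+y)\}\le4ke^{-y^2/2}.\tag{2.5.3}$$

PROOF. For $j<l$,

$$\operatorname{Cov}(S_{jl}(s),S_{jl}(t))=\sum_{j\le i<l}[\cos i(s-t)+\cos i(s+t)]-1_{\{j=0\}}.\tag{2.5.4}$$

Summation by parts gives

$$\Big|\sum_{j\le\nu<l}\nu^pe^{\mathrm i\nu x}\Big|\le\frac{Ck^p}{|\sin(x/2)|}\qquad(p=0,1,2).\tag{2.5.5}$$

The variance of $S_{jl}$ is thus at most $2(l-j)$ everywhere, which gives (2.5.3). On $T_k=[k^{-3/4},\pi-k^{-3/4}]$ it is $l-j+O(k^{3/4})$.

Use Lemma 2.4 twice, with $\sigma_0=\sqrt{2k}$. On $T\cap T_k$, take $\sigma=\sqrt{l-j}+Ck^{3/8}$ and $y=(\sqrt\alpha+\delta/2)\rho$. On $[0,\pi]\setminus T_k$, take $N=O(k^{1/4})$, $\sigma=\sqrt{2(l-j)}$ and $y=(\sqrt{\alpha/2}+\delta/2)\rho$. This gives (2.5.1). The case $\alpha=1$, with $\delta$ arbitrary, and 2.3(d) give (2.5.2). □

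**2.6 LEMMA.** *For all $u\ge0$, $P\{\|S_k\|\le u\sqrt k\}\ge H_k(u)+\eta_k$, with absolute constants.*

PROOF. Let $u$ be central and $g=S_k/\sqrt k$. By (2.5.1) with $\alpha=1/2$ and $\delta=1/10$, the probability that $|g|$ exceeds $u$ on $[0,\pi]\setminus T_k$ is $\eta_k$. On $T_k$, (2.5.5) gives

$$\operatorname{Var}g=1+\eta_k,\qquad\operatorname{Var}g'=k^2(1/3+\eta_k),\qquad\operatorname{Cov}(g,g')=k\eta_k.$$

Hence $2E[g'(t)^+\mid g(t)=u]p_t(u)=(1+\eta_k)\lambda_k(u)/\pi$.

Divide $T_k$ into $\lceil\sqrt k\rceil$ equal intervals $I$. If $|g|$ exceeds $u$ on $I$, then either it does so at the left endpoint, or $g$ or $-g$ upcrosses $u$. By 2.3(f),

$$p_I:=P\{\sup_I|g|>u\}\le C\lambda_k(u)/k+(1+\eta_k)|I|\lambda_k(u)/\pi.$$

Thus $\sum p_I\le\lambda_k(u)+\eta_k$ and $\sum p_I^2=\eta_k$. By 2.3(c),

$$P\{\sup_{T_k}|g|\le u\}\ge\prod(1-p_I)\ge H_k(u)+\eta_k.\qquad\square$$

For odd $m$, let $e(t)\in\mathbb R^m$ have the components $1$, $\sqrt2\cos2jt$ and $\sqrt2\sin2jt$, $1\le j\le(m-1)/2$. It has period $\pi$, and the average of $ee^T$ over a period is the identity. Set $W_m=m^{-1/2}\langle\zeta,e\rangle$.

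**2.7 LEMMA.** *For all $u\ge0$, $P\{\|W_m\|\le u\}\le H_m(u)+\eta_m$, with absolute constants.*

PROOF. The process $W(s)=W_m(s/m)$ is stationary on a circle of length $\pi m$. Its frequencies are less than $1$, so Lemma 2.4 applies with intervals of length $1$. Its covariance satisfies

$$r(s)=\frac{\sin s}{m\sin(s/m)},\qquad\omega:=-r''(0)=\frac{1-m^{-2}}3.$$

For $1\le|s|\le\pi m/2$ we have $|r(s)|\le\pi/(2|s|)$ and $|r'(s)|\le C/|s|$. On compact sets, $r$ and its derivatives converge to $\sin s/s$ and its derivatives. So, for large $m$, $r''\le-1/5$ and $r\ge1/2$ on $[0,1]$, and $|r|\le0.9$ on $[1,100]$.

*Step 1.* Let $I$ be an open arc of length at most $m^{3/4}$, and let $v\ge1.4\sqrt{\log m}$. We show that

$$P\{\sup_I|W|>v\}\ge(1+\eta_m)\frac{|I|}{\pi m}\lambda_m(v).\tag{2.7.1}$$

Count the points $s\in I$ at which $|W(s)|=v$, $W(s)W'(s)>0$, and $|W(s-h)|<v$ for $0<h\le m^{3/4}$. There is at most one. If there is one, then $\sup_I|W|>v$. By 2.3(f), stationarity and symmetry, the expected count is

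$$2|I|(2\pi)^{-1/2}e^{-v^2/2}E[Z^+1_A].\tag{2.7.2}$$

Here $Z=W'(0)$ is normal $(0,\omega)$, and $A$ is the event that

$$|vr(h)+Zr'(h)/\omega+\Delta(h)|<v\qquad(0<h\le m^{3/4}),$$

where $\Delta(h)$ is the residual of $W(-h)$ after regression on $W(0)$ and $W'(0)$. The process $\Delta$ is independent of $Z$, has variance at most $1$, and satisfies $\Delta(0)=\Delta'(0)=0$. Note that $|r'/\omega|\le2$.

With $\epsilon=10^{-5}$, the event $A$ occurs if

$$0<Z\le\epsilon v,\qquad\sup_{[0,100]}|\Delta''|\le\epsilon v,\qquad\sup_{[0,m^{3/4}]}|\Delta|\le0.9v.$$

Indeed, for $h\le1$ use $r'\le0$, $1/2\le r\le1-h^2/10$ and $|\Delta(h)|\le\epsilon vh^2/2$. For $1\le h\le100$ use $|r|\le0.9$ and the same bound on $\Delta$. For $h\ge100$ use $|r|\le0.02$.

By Lemma 2.4, the two conditions on $\Delta$ fail with probability $\eta_m$; for the last one note that $(0.9\cdot1.4)^2/2>3/4$. Also $E[Z;Z>\epsilon v]=\eta_m$. Thus $E[Z^+1_A]=(1+\eta_m)\sqrt{\omega/(2\pi)}$, and (2.7.2) yields (2.7.1).

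*Step 2.* The $m$ variables $W(i\pi)$ are independent standard normal, and $W(s)=\sum_iW(i\pi)r(s-i\pi)$. Partition the circle into $N=\lceil\pi m^{1/4}\rceil$ equal arcs $J_\nu$. Let $I_\nu$ consist of the points of $J_\nu$ farther than $\sqrt m$ from its ends. Let $W^\nu$ be the part of the sum with $i\pi\in J_\nu$. The processes $W^\nu$ are independent.

Within distance $1$ of $I_\nu$, the process $W-W^\nu$ and its derivative have variances $O(m^{-1/2})$. By Lemma 2.4, $|W-W^\nu|\le m^{-1/5}$ on $I_\nu$ for all $\nu$, except with probability at most $m^{-2}$. For central $u$ and $v=u+2m^{-1/5}$ we obtain

$$P\{\|W\|\le u\}\le\prod_\nu P\{\sup_{I_\nu}|W^\nu|\le u+m^{-1/5}\}+m^{-2}\le\prod_\nu\big(P\{\sup_{I_\nu}|W|\le v\}+m^{-2}\big)+m^{-2}.$$

Since $\sum|I_\nu|=\pi m(1+\eta_m)$, relation (2.7.1) bounds this by $\exp(-\lambda_m(u)+\eta_m)+m^{-2}$. □

## 3. Polynomial estimation, the minimax distribution

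**3.1 ASSUMPTION.** The observations are $z_i=f(x_i)+\varepsilon_i$, $1\le i\le n$, with $\varepsilon_i$ independent standard normal. Each $x_i\in[0,1]$ is a measurable function of the earlier observations and of an independent randomization. The estimate $Y$ is any function on $[0,1]$, measurably determined by the observations and the randomization. The design together with $Y$ is called a *procedure*.

For a positive definite $m\times m$ matrix $J$, let $g_J=\langle\theta,e\rangle$ with $\theta$ normal $(0,J^{-1})$.

**3.2 LEMMA.** *Suppose $J=\int ee^T\,d\mu$ is positive definite, with $\mu$ a measure of total mass $n'$. Then, for $a>0$,*

$$P\{\|g_J\|\le a\}\le P\{\|W_m\|\le a\sqrt{n'/m}\}.$$

PROOF. Let $B=\{\theta:\|\langle\theta,e\rangle\|\le a\}$ and $\psi(J)=\log P\{\|g_J\|\le a\}$. Two positive definite matrices can be written as $J_0=A^TA$ and $J_1=A^TD^2A$, with $D$ diagonal and positive. For $0\le s\le1$,

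$$(1-s)J_0+sJ_1\ge A^TD^{2s}A,\qquad\psi(A^TD^{2s}A)=\log P\{\zeta\in D^sAB\}.$$

By 2.3(a) and (b), $\psi$ is concave.

There are orthogonal matrices $O_s$ with $O_se(t)=e(t+s)$. They preserve $B$, so $\psi(O_sJO_s^T)=\psi(J)$. The average of $O_sJO_s^T$ over a period is $n'I$. Jensen's inequality gives $\psi(J)\le\psi(n'I)$, which is the assertion. □

**3.3 THEOREM.** *For all large $k$ and all $n$, there is a prior $\Pi$ on $\mathscr P_k$ such that $\Pi\{\|f\|>k^2/\sqrt n\}\le1/k$ and, for every procedure and every $u\ge0$,*

$$P_\Pi\{\|Y-f\|\le u\sqrt{k/n}\}\le H_k(u)+\eta_k.\tag{3.3.1}$$

*The constants are absolute.*

PROOF. Set $p=\lceil k^{2/3}\rceil$ and $\delta=k^{-1/3}$. Let $m$ be the largest odd integer not exceeding $k-p$. Let $w$ be the Fejér mean, of degree less than $p$, of the $2\pi$-periodic indicator of $(0,\pi)$. Then $w\ge0$, $w(t)+w(-t)=1$, and $w(-t)\le C/(p\delta)=\eta_k$ for $t\in[\delta,\pi-\delta]$. For $g=\langle\theta,e\rangle$, set

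$$Lg(t)=w(t)g(t)+w(-t)g(-t).$$

This is an even trigonometric polynomial of degree less than $k$, so $Lg\in\mathscr P_k$. Moreover,

$$\|Lg\|\le\|g\|,\qquad|Lg-g|\le\eta_k\|g\|\ \text{ on }[\delta,\pi-\delta].\tag{3.3.2}$$

Let $\Pi$ be the distribution of $Lg$ when $\theta$ is normal $(0,(k/n)I)$. Since $\|g\|^2\le m|\theta|^2$, Markov's inequality gives the first assertion.

Let $t_i$ correspond to the design point $x_i$. The factors of the likelihood that come from the design do not involve $\theta$. The posterior of $\theta$ is therefore normal, with inverse covariance

$$J_0=\frac nkI+\sum_{i=1}^na_ia_i^T,\qquad a_i=w(t_i)e(t_i)+w(-t_i)e(-t_i).$$

By convexity of the square,

$$a_ia_i^T\le w(t_i)e(t_i)e(t_i)^T+w(-t_i)e(-t_i)e(-t_i)^T.$$

Choose a set $T$ of $O(k^{2/3})$ points such that every point of $[-\delta,\delta]$ is within $1/(2k)$ of $T$. Let $\mu$ be the sum of three measures:

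- the uniform measure of mass $n/k$ on a period;
- the masses $w(\pm t_i)$ at the points $\pm t_i$;
- the mass $4n/k$ at each point of $T$.

Then $J=\int ee^Td\mu\ge J_0$, and the total mass is $n'=n(1+\eta_k)$.

Let $u$ be central and $a=u\sqrt{k/n}$. By 2.3(a), the posterior probability of $\|Y-f\|\le a$ is at most $P\{\|Lg_J\|\le a\}$. On $T$ the variance of $g_J$ is at most $k/(4n)$. Hence

$$P\{\max_T|g_J|>a/2\}\le2|T|e^{-u^2/2}=\eta_k.$$

Suppose now that $\|Lg\|\le a$ and $\max_T|g|\le a/2$. On $[\delta,\pi-\delta]$, (3.3.2) gives $|g|\le a+\eta_k\|g\|$. On $[-\delta,\delta]$, Bernstein's inequality gives $|g|\le a/2+\|g\|/2$. These two intervals make up a period of $g$, so $\|g\|\le a(1+\eta_k)$. By Lemma 3.2, the posterior probability is at most

$$P\{\|W_m\|\le u(1+\eta_k)\}+\eta_k,$$

whatever the data. Lemma 2.7 and (2.1.1) give (3.3.1). □

Set $h_\kappa=\int_0^\infty(1-H_\kappa(u))\,du$.

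**3.4 THEOREM.** *Suppose Assumption 3.1 holds, $R>1$ and $M>0$. There are an absolute $c>0$ and a constant $C=C(R,M)$ for which the following holds for all large $n$ and all $u\ge0$. Suprema are over $f\in A(R,M)$.*

(i) *Every procedure satisfies*

$$\sup P_f\{\|Y-f\|>u\sqrt{\kappa/n}\}\ge1-H_\kappa(u)-C\kappa^{-c},$$

$$\sup E_f\|Y-f\|\ge\sqrt{\kappa/n}\,(h_\kappa-C\kappa^{-c}).$$

(ii) *Let $k=\lceil\kappa\rceil$, and let $Y$ interpolate the averages of $\lfloor n/k\rfloor$ observations at each of the $k$ expanded Chebyshev points. Then*

$$\sup P_f\{\|Y-f\|>u\sqrt{\kappa/n}\}\le1-H_\kappa(u)+C\kappa^{-c},\tag{3.4.1}$$

$$\sup E_f\|Y-f\|\le\sqrt{\kappa/n}\,(h_\kappa+C\kappa^{-c}).\tag{3.4.2}$$

(iii) *Let $b^2=2\log(\kappa/\sqrt3)$, and let $\Gamma$ have the distribution function $\exp(-e^{-x})$. For every fixed $p$, the minimax expected error equals*

$$\sqrt{\frac\kappa n}\Big[\sum_{j=0}^p\binom{1/2}{j}2^jE\Gamma^j\,b^{1-2j}+O(b^{-1-2p})\Big].\tag{3.4.3}$$

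PROOF. (i) Take $k=\lfloor\kappa-3\log\kappa/\log R\rfloor$, so that $R^k\le\sqrt n/\kappa^3$. By Section 2.2, every $f\in\mathscr P_k$ with $\|f\|\le k^2/\sqrt n$ is in $A(R,M)$ for large $n$. Theorem 3.3 and (2.1.1) give

$$P_\Pi\{\|Y-f\|>u\sqrt{\kappa/n},\ f\in A(R,M)\}\ge1-H_\kappa(u)+\eta_k.$$

This implies the first inequality. The prior does not depend on $u$, so integration over $0\le u\le4\sqrt{\log\kappa}$ gives the second.

(ii) By (2.2.2), $\|f-f_k\|\le Cn^{-1/2}\log k=\eta_k\sqrt{k/n}$. An affine map takes the expanded Chebyshev points to the Chebyshev points, and takes $[0,1]$ to the interval between the extreme ones. By (2.2.1), $\|Y-f_k\|$ is therefore distributed as

$$(k\lfloor n/k\rfloor)^{-1/2}\sup_{[t_1,t_k]}|S_k|.\tag{3.4.4}$$

Lemma 2.6 and (2.1.1) give (3.4.1). For (3.4.2), integrate (3.4.1) up to $4\sqrt{\log\kappa}$ and use (2.5.3) beyond that point.

(iii) On $[0,\infty)$, $H_\kappa$ is the distribution function of $((b^2+2\Gamma)^+)^{1/2}$, so $h_\kappa$ is its expectation. Expand the square root on $\{|\Gamma|\le b^2/4\}$. The complement contributes an amount exponentially small in $b^2$, and so does $\kappa^{-c}$. □

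Since $E\Gamma=\gamma$ and $E\Gamma^2=\gamma^2+\pi^2/6$, relation (3.4.3) gives (1.4).

**3.5 REMARK.** Fabian (1988), Section 6, bounds the $\beta$ quantile of $\|Y-f_k\|$ for unit variances at the $k$ points. For fixed $\beta\in(0,1)$, this quantile equals

$$\Big(2\log\frac{k}{\sqrt3\log(1/\beta)}\Big)^{1/2}+\eta_k.$$

One inequality follows from (3.4.4) and Lemma 2.6. The other follows from Theorem 3.3 with $n=k$, because the error distribution of the interpolant is the same for all $f\in\mathscr P_k$.

## 4. Adaptive estimates

**4.1 REMARK.** We select the order by comparing estimates, as in Lepskii (1990). The comparison uses a maximum test and a chi-square test, a combination familiar from signal detection [see Ingster and Suslina (2003)]. The usual triangle inequality would already lose in the leading term. We show instead that a part of $f$ that escapes both tests does not spoil the bound (3.4.1).

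**4.2. The adaptive estimate.** Fix an integer $q\ge20$ and set

$$K=\lceil q\log n\rceil,\quad K_0=\lceil q^{-1}\log n\rceil,\quad\rho=\sqrt{2\log K},\quad\epsilon=\frac1{2q^2},\quad\delta=\frac{\epsilon^{3/2}}8.$$

Take one observation $z_i$ at each of the $n$ Chebyshev points $t_i=(2i-1)\pi/(2n)$. Set

$$y_j=n^{-1/2}\sum_iz_i\varphi_j(t_i),\qquad Z_{jl}=\sum_{j\le i<l}y_i\varphi_i.$$

Call $j\le K$ *accepted* if, for all $l$ with $j<l\le K$,

$$\|Z_{jl}\|\le(\sqrt{l-j}+\delta\sqrt K)\rho\qquad\text{and}\qquad\sum_{j\le i<l}(y_i^2-1)\le K^{2/3}.\tag{4.2.1}$$

In particular, $K$ is accepted. Let $\hat k$ be the least $j\ge K_0$ such that $j,j+1,\dots,K$ are all accepted. The estimate is $\hat Y=n^{-1/2}Z_{0\hat k}$.

**4.3 THEOREM.** *The estimate $\hat Y$ satisfies (3.4.1) and (3.4.2) simultaneously for all $R$ with $1/q\le2\log R\le q$ and all $M\le q$. The constants $C$ and $c>0$, and the required size of $n$, depend only on $q$.*

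PROOF. Constants in this proof depend on $q$. Let $k=\lceil\kappa\rceil$. For large $n$,

$$\epsilon K\le K_0\le k\le K,\qquad2\delta\sqrt K\le(\epsilon/4)\sqrt k.\tag{4.3.1}$$

By (2.2.1), $y_j=\theta_j+\zeta_j$, where the $\theta_j/\sqrt n$ are the coefficients of the interpolant of $f$ through the $n$ points. At these points, each $\cos lt$ with $l\ge n$ agrees with $0$ or with some $\pm\cos jt$, $j<n$. Since $R^{-k}\le n^{-1/2}$, Section 2.2 gives

$$\sum_{k\le j<n}|\theta_j|\le C,\qquad\Big\|\sqrt nf-\sum_{j<k}\theta_j\varphi_j\Big\|\le C.\tag{4.3.2}$$

Set $b_j=\sum_{j\le i<k}\theta_i\varphi_i$. Below, Lemma 2.5 is applied with $K$ in place of $k$. We shall also use

$$P\{\max_{i<K}|\zeta_i|>2\rho\}=\eta_k.\tag{4.3.3}$$

*Step 1: $P\{\hat k>k\}=\eta_k$.* Let $h=\lceil\delta^2K/400\rceil$, and let $j'$ denote the largest multiple of $h$ not exceeding $j$. There are boundedly many pairs $j',l'$. By (2.5.1) and (2.5.3), except with probability $\eta_k$, we have for all $j\le l\le K$

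$$\|S_{j'l'}\|\le(\sqrt{l'-j'}+\delta\sqrt K/4)\rho,\qquad\|S_{j'j}\|\le3\sqrt h\,\rho.$$

It follows that

$$\|S_{jl}\|\le(\sqrt{l-j}+7\sqrt h+\delta\sqrt K/4)\rho\le(\sqrt{l-j}+0.7\delta\sqrt K)\rho.$$

By the exponential bound for chi-square variables, all sums $\sum_{j\le i<l}(\zeta_i^2-1)$ are at most $K^{2/3}/2$, except with probability $K^2e^{-cK^{1/3}}$. Together with (4.3.2) and (4.3.3), these bounds show that every $j\ge k$ is accepted.

*Step 2.* Call $j\in[K_0,k]$ *good* if

$$E\|b_j+S_{jk}\|\le(\sqrt{k-j}+2\delta\sqrt K)\rho\qquad\text{and}\qquad\sum_{j\le i<k}\theta_i^2\le2K^{2/3}.\tag{4.3.4}$$

This property is not random, and $k$ is good. Suppose $j$ is not good, and consider (4.2.1) with $l=k$.

If the first inequality in (4.3.4) fails, then by 2.3(d) the probability that $j$ is accepted is at most $e^{-\delta^2\rho^2/4}$. If the second fails, then $\sum_{j\le i<k}(y_i^2-1)$ has a mean $A>2K^{2/3}$ and a variance at most $2K+4A$. By Chebyshev's inequality, $j$ is then accepted with probability $O(K^{-1/3})$.

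Apply this to the largest $j$ that is not good, if there is one. With Step 1, we obtain

$$P\{\hat k\le k\text{ and }\hat k\text{ is good}\}=1+\eta_k.\tag{4.3.5}$$

*Step 3.* We show that, for every good $j$ and all $u\geq0$,

$$P\{\|S_j-b_j\|>u\sqrt k\}\le1-H_k(u)+\eta_k.\tag{4.3.6}$$

We may take $u$ central, so that $u\ge(1-o(1))\rho$. Set $v=k-j$.

*Suppose first that $v\le\epsilon k$.* Jensen's inequality, (4.3.1) and (4.3.4) give $\|b_j\|\le0.04\sqrt k\rho$. Divide $[0,\pi]$ into $4K$ equal intervals $I$. Then

$$\sum_I\sup_Ib_j^2\le\sum_I\Big(\frac2{|I|}\int_Ib_j^2+2|I|\int_I(b_j')^2\Big)\le CK\sum_{j\le i<k}\theta_i^2\le CK^{5/3}.$$

The set $T=\{t\in[0,\pi]:|b_j(t)|>K^{11/24}\}$ therefore meets only $O(K^{3/4})$ of the intervals. By (2.5.1) with $\alpha=3/4$, except with probability $\eta_k$,

$$\sup_T|S_j-b_j|\le(0.87+0.04)\sqrt k\rho<u\sqrt k.$$

Off $T$ we have $|S_j-b_j|\le\|S_j\|+\eta_k\sqrt k$. By 2.3(a), $\|S_j\|$ is stochastically smaller than $\|S_k\|$. Lemma 2.6 and (2.1.1) give (4.3.6).

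*Suppose next that $v>\epsilon k$.* By (4.3.1), both $j$ and $v$ lie in $[\epsilon k,(1-\epsilon)k]$. Let $L=\lceil\log K\rceil$, and let $G$ be the grid of points $i\pi/(KL)$, $0\le i\le KL$. Bernstein's inequality gives

$$\|S_j-b_j\|\le(1+C/L)\max_G|S_j-b_j|.$$

Split $G$ into at most $3L^2$ classes. Each point with $i<L^2$ or $i>KL-L^2$ forms a class by itself. The other points are grouped by the residue of $i$ modulo $L^2$. For distinct $s,t$ in one class, (2.5.4) and (2.5.5) give

$$\operatorname{Var}(S_j(s)-S_j(t))=2j+O(K/L),\qquad\operatorname{Var}(S_{jk}(s)-S_{jk}(t))=2v+O(K/L).$$

So, with one number $a=\sqrt{j/v}+o(1)$, the increments of $S_j$ in each class have variances no larger than those of $aS_{jk}$. By 2.3(e) and the symmetry of $S_{jk}$, the expected maximum of $\pm(S_j-b_j)$ over a class is at most $E\|b_j+aS_{jk}\|$.

These maxima number at most $6L^2$, and each is a $\sqrt{2K}$-Lipschitz function of $\zeta$. By 2.3(d),

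$$E\max_G|S_j-b_j|\le E\|b_j+aS_{jk}\|+2\sqrt{K\log(6L^2)}.$$

The function $a\mapsto E\|b_j+aS_{jk}\|$ is even and convex, hence nondecreasing for $a\ge0$. With (2.5.2) and (4.3.4), this gives

$$E\|b_j+aS_{jk}\|\le E\|b_j+S_{jk}\|+(a-1)^+E\|S_{jk}\|\le\big(\sqrt{\max(j,v)}+2\delta\sqrt K+o(\sqrt K)\big)\rho.$$

By (4.3.1), $E\|S_j-b_j\|\le(1-\epsilon/5)\sqrt k\rho$ for large $n$. By 2.3(d), the left side of (4.3.6) is then $\eta_k$.

*Step 4.* Off the event in (4.3.3), $\|S_j-S_{j-1}\|\le3\rho$ for all $j\le K$. By (2.1.1), relation (4.3.6) therefore holds also with $S_{j-1}$ in place of $S_j$. Off the same event, (4.3.2) shows that on $\{\hat k=j\}$, $j\le k$,

$$\sqrt n\|\hat Y-f\|\le\|S_{j-1}-b_j\|+3\rho+C.$$

The event $\{\hat k=j\}$ is determined by the $y_i$ with $i\ge j-1$. It is thus independent of $S_{j-1}$. Using (4.3.5) and (2.1.1), we obtain

$$P\{\|\hat Y-f\|>u\sqrt{k/n}\}\le\sum_{j\text{ good}}P\{\hat k=j\}\,(1-H_k(u)+\eta_k)+\eta_k.$$

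This proves (3.4.1).

Finally, $\hat k$ is always accepted. Hence (4.3.2) gives, without exception,

$$\sqrt n\|\hat Y-f\|\le\|S_K\|+\|Z_{\hat kK}\|+C\le\|S_K\|+2\sqrt K\rho+C.$$

By (2.5.3), levels $u$ above a large multiple of $\sqrt{\log k}$ contribute $\eta_k$ to the expectation. Integration of (3.4.1) below that multiple gives (3.4.2). □

**4.4 COROLLARY.** *There is one sequence of polynomial estimates, based on the $n$ Chebyshev points, with the following property. For all $R>1$, $M>0$ and $p>0$, it satisfies (3.4.1) and (3.4.2) with $C\kappa^{-c}$ replaced by $O((\log\log n)^{-p})$. Its maximal expected error on every $A(R,M)$ has the expansion (3.4.3).*

PROOF. Choose increasing $n_q$ such that the remainders in Theorem 4.3 are at most $(\log\log n)^{-q}$ for $n\ge n_q$. For $n_q\le n<n_{q+1}$, use the estimate with parameter $q$. The last assertion follows with Theorem 3.4(i). □

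## 5. Functions of several variables

**5.1 ASSUMPTION.** $Q\subset\mathbb R^d$ is compact and nonpluripolar in $\mathbb C^d$; positive Lebesgue measure in $\mathbb R^d$ suffices. $D\subset\mathbb C^d$ is a strictly hyperconvex domain that contains $Q$ and is invariant under conjugation, for example a ball with a real center. Procedures are as in Assumption 3.1 with $Q$ in place of $[0,1]$, and $\|\ \|$ is the supremum on $Q$.

Let $\mathscr A_{\mathbb C}$ consist of the restrictions to $Q$ of the analytic functions on $D$ bounded by $1$. Let $\mathscr A$ consist of its real members. The set $\mathscr A$ is compact, convex, symmetric and closed under products. It contains the real and imaginary parts of every member of $\mathscr A_{\mathbb C}$.

Let $N(\varepsilon)$ be the least dimension of a complex subspace that approximates $\mathscr A_{\mathbb C}$ within $\varepsilon$. Let $\operatorname{Cap}(Q,D)$ be the Bedford–Taylor relative capacity, normalized by $dd^c=2\mathrm i\partial\bar\partial$. Theorem 1.1 of Bandtlow and Nivoche (2020), which extends work of Zakharyuta and Nivoche, gives

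$$N(\varepsilon)\sim\tau\log^d(1/\varepsilon)\quad(\varepsilon\to0),\qquad\tau=\frac{\operatorname{Cap}(Q,D)}{(2\pi)^d\,d!}.\tag{5.1.1}$$

The next lemma uses the determinant argument of Mityagin and Henkin (1963). Passing to powers in part (iii) is a device used for polynomials by Bloom, Bos, Calvi and Levenberg (2012).

**5.2 LEMMA.** *For small $\varepsilon$, there are $m\sim\tau\log^d(1/\varepsilon)$ points $x_j\in Q$ and real continuous functions $l_j$, with $l_j(x_i)=\delta_{ij}$ and $\|l_j\|\le1$, whose span $V$ has the following properties.*

(i) $\|f-\sum f(x_j)l_j\|\le\varepsilon$ *for all $f\in\mathscr A$.*

(ii) *If $g\in V$ and $\|g\|\le\varepsilon/m^2$, then $g\in\mathscr A$.*

(iii) *There is a set $X\subset Q$ with $\log|X|\sim\log m$ such that $\|g\|\le(1+o(1))\max_X|g|$, uniformly for $g\in V$.*

PROOF. Let $v_m$ be the maximum of $|\det(f_i(x_j))_{i,j\le m}|$ over $f_i\in\mathscr A$ and $x_j\in Q$, and let $v_0=1$. Call $m$ *admissible* if $v_m>\varepsilon v_{m-1}$; the value $m=1$ is admissible.

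For admissible $m$, take maximizing $f_i$ and $x_j$. Let $l_j$ be the Lagrange functions in the span of the $f_i$. By Cramer's rule, $\|l_j\|\le1$, and the coefficients of $l_j$ in the basis $f_i$ are at most $v_{m-1}/v_m<1/\varepsilon$ in modulus. This gives (ii).

It also shows that $\mathscr A_{\mathbb C}$ contains the ball of radius $\varepsilon/m^2$ in the complex span of $V$. A space of smaller dimension cannot approximate this ball to within less than its radius [see Pinkus (1985), Chapter II]. Hence

$$m\le N(\varepsilon/(2m^2)).\tag{5.2.1}$$

By (5.1.1), there is thus a largest admissible $m$, and we choose it.

The error in (i) at a point is, in modulus, a determinant of order $m+1$ divided by $v_m$. It is therefore at most $v_{m+1}/v_m\le\varepsilon$. Applying (i) to real and imaginary parts gives $m\ge N(2\varepsilon)$. Relations (5.2.1) and (5.1.1) give first $\log m=o(\log(1/\varepsilon))$, and then $m\sim\tau\log^d(1/\varepsilon)$.

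For (iii), set $p=\lceil\log^2m\rceil$. Let $X$ be the set of points constructed above for $\varepsilon'=(\varepsilon/m^2)^p/2$. Then $|X|\sim p^dm$. If $g\in V$ and $\|g\|=1$, then $(\varepsilon g/m^2)^p\in\mathscr A$ by (ii). Part (i) for $\varepsilon'$ gives $1\le|X|\max_X|g|^p+1/2$. Since $(2|X|)^{1/p}\to1$, part (iii) follows. □

**5.3 THEOREM.** *Under Assumption 5.1, for every $M>0$,*

$$\inf\ \sup_{f\in M\mathscr A}E_f\|Y-f\|\sim\Big[\frac{2\operatorname{Cap}(Q,D)}{(4\pi)^d(d-1)!}\cdot\frac{(\log n)^d\log\log n}{n}\Big]^{1/2},\tag{5.3.1}$$

*where the infimum is over all procedures. A least squares estimate with a nonsequential design attains the bound.*

PROOF. The right side is asymptotic to $\sqrt{2m\log m/n}$ whenever $m\sim\tau(\frac12\log n)^d$.

*Upper bound.* Use Lemma 5.2 with $\varepsilon=n^{-1/2}$. By Kiefer and Wolfowitz (1960), there is a probability $\mu$ on at most $m^2+1$ points of $Q$ such that $\|g\|^2\le m\int g^2d\mu$ for all $g\in V$. Set $n'=n-m^2-1$, and take $\lceil n'\mu\{x\}\rceil$ observations at each of these points. This uses at most $n$ observations.

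The least squares estimate in $V$ has the form $\sum c_i(x)z_i$, with $\sum c_i(x)^2\le m/n'$. It reproduces $V$. By Lemma 5.2(i) and the Cauchy–Schwarz inequality, its bias is at most $M\varepsilon(1+\sqrt{nm/n'})=O(\sqrt{m/n})$. By Lemma 5.2(iii), its random part has expected norm at most

$$(1+o(1))\sqrt{2(m/n')\log(2|X|)}\sim\sqrt{2m\log m/n}.$$

*Lower bound.* Use Lemma 5.2 with $\varepsilon=n^{-1/2}(\log n)^{6d}$. Take the prior $f=\sum\theta_jl_j$, with $\theta_j$ independent normal $(0,m^2/n)$. Then $\|f\|\le m^3/\sqrt n$ with probability at least $1-1/m$. In that case $f\in M\mathscr A$ for large $n$, by Lemma 5.2(ii).

Write $l=(l_1,\dots,l_m)^T$. For any procedure, the posterior inverse covariance of $\theta$ is $\int ll^Td\mu$. Here $\mu$ has mass $1$ at each design point, counted with multiplicity, and an additional mass $n/m^2$ at each point of Lemma 5.2. Its total mass is $n'=n(1+1/m)$.

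Let $g$ be the centered posterior process. Then $\int\operatorname{Var}g\,d\mu=m$. After conditioning on $i$ values of $g$, the corresponding integral is the trace of a projection of rank at least $m-i$. We can therefore choose $h=\lceil m/\log m\rceil$ points successively, each with conditional variance at least $(m-h)/n'$ given the earlier values. By 2.3(a),

$$P\{\|Y-f\|\le a\mid\text{data}\}\le P\{\|g\|\le a\}\le\Big(P\{|\zeta_0|\le a\sqrt{n'/(m-h)}\}\Big)^h.$$

For $a=(1-\delta)\sqrt{2m\log m/n}$ with fixed $\delta\in(0,1)$, this tends to $0$ uniformly in the procedure. The minimax risk is thus at least $(1-o(1))a$, and $\delta$ is arbitrary. □

For $Q=[0,1]$ and $D$ the ellipse, $\operatorname{Cap}(Q,D)=2\pi/\log R$, and (5.3.1) is the leading term of (1.4).

## REFERENCES

ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

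ARTILES, L. M. and LEVIT, B. Y. (2003). Adaptive estimation of analytic functions on an interval. *Math. Methods Statist.* **12**.

BANDTLOW, O. F. and NIVOCHE, S. (2020). New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. arXiv:1906.00918.

BLOOM, T., BOS, L., CALVI, J.-P. and LEVENBERG, N. (2012). Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.* **106** 53–81.

BRUTMAN, L. (1978). On the Lebesgue function for polynomial interpolation. *SIAM J. Numer. Anal.* **15** 694–704.

CORDERO-ERAUSQUIN, D., FRADELIZI, M. and MAUREY, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

DONOHO, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

FABIAN, V. (1988). Polynomial estimation of regression functions with the supremum norm error. *Ann. Statist.* **16** 1345–1368.

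GOLUBEV, Y. K., LEVIT, B. Y. and TSYBAKOV, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* **2** 167–181.

GUERRE, E. and TSYBAKOV, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probab. Theory Related Fields* **112** 33–51.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

KIEFER, J. (1959). Optimum experimental designs. *J. Roy. Statist. Soc. Ser. B* **21** 272–319.

KIEFER, J. and WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

KONAKOV, V. and PANOV, V. (2016). Sup-norm convergence rates for Lévy density estimation. *Extremes* **19** 371–403.

KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

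LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

MATSUDA, T. and NAKATSUKASA, Y. (2024). Polynomial approximation of noisy functions. arXiv:2410.02317.

MITYAGIN, B. S. and HENKIN, G. M. (1963). Inequalities between $n$-diameters (in Russian). *Trudy Sem. Funktsional. Anal. Voronezh* **7** 97–103.

PINKUS, A. (1985). *n-Widths in Approximation Theory*. Springer, Berlin.

PITERBARG, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. Amer. Math. Soc., Providence, R.I.

ROYEN, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

TIMAN, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Macmillan, New York.

TSYBAKOV, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.

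TURKMAN, K. F. and WALKER, A. M. (1984). On the asymptotic distributions of maxima of trigonometric polynomials with random coefficients. *Adv. in Appl. Probab.* **16** 819–842.
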